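\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\pr}{\mathrm{pr}}

\title{\bf A Short Proof of Conditional Validity for Secondary Outcome Inference in Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secondary outcome of a clinical trial is often analyzed only after the primary outcome has reached significance, so its confidence interval should be valid given that event. Pan, Charu, Lu and Tian proposed an interval based on a truncated normal pivot with estimated covariance. Their main theorem states that this pivot is asymptotically uniform given selection. We give a short proof. The pivot, or its complement, is a ratio of two normal probabilities. Once the denominator is cleared, a single inequality says both that the trial is selected and that the ratio is below a given level $u$. The unconditional probability of this inequality has a limit proportional to $u$, and the theorem follows. The proof needs no rate of convergence, no tail bound and no exact theory for the Gaussian model. It covers zero correlation, perfect correlation and a tuning parameter equal to zero. We also determine for which treatment effects the residual in the pivot may be formed with the population covariance in place of the estimated one.
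\end{abstract}

\section{Introduction}
\subsection{Review}\label{sec:review}

When two treatment effect estimators are correlated, requiring significance of the first changes the distribution of the second. For Gaussian estimators with known covariance, \citet{lee2016} correct for this by means of a truncated normal pivot. \citet{pan2025} apply the construction to secondary outcomes in clinical trials, and their Theorem 3.1 extends it to asymptotically normal estimators with estimated covariance. Their argument compares two truncated distribution functions and integrates the error over a residual statistic. The integral is split into four parts, and the probability of the truncation interval, which appears in a denominator, is controlled by balancing tail bounds against a polynomial rate of normal approximation.

Asymptotic results for such pivots are available in many other settings \citep{tian2017,tibshirani2018}. The closest is Theorem 1 of \citet{markovic2017}, which obtains conditional uniformity after affine selection from a joint central limit theorem. That theorem uses the population covariance, and a companion lemma shows that covariance estimators remain consistent after selection. \citet{andrews2024}, \citet{mccloskey2024} and \citet{dzemski2025} allow estimated covariance and obtain guarantees that are uniform over classes of distributions. See \citet{neufeld2026} for a review.

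This literature suggests a proof that is already shorter than that of \citet{pan2025}, and it is the simplest earlier route known to us. Specialized to two outcomes, it has three components.
\begin{enumerate}
\item Prove the exact Gaussian result: identify the law of the secondary estimator given both selection and the residual, apply the probability integral transform, and integrate the residual out.
\item Carry weak convergence and consistency over to the law conditional on selection.
\item Show that the truncation bounds converge and that the truncated normal distribution function is continuous at their limit. The bounds may be infinite, the denominator vanishes when they meet, and the truncation changes sides at zero covariance.
\end{enumerate}
We also use weak convergence, but apply it only to one bounded scalar statistic, under the unconditional law. The first component is replaced by the identity \eqref{eq:toy} below, and the second is not needed. The third reduces to the continuity of $x/|r|$ at $x\neq0$ and a one-line squeeze. The whole proof is in Section S1.2 and uses no result from selective inference.

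Dividing a $p$-value by its selection threshold is an established idea. It appears for fixed thresholds in \citet{zhao2019} and \citet{ellis2020}, and a ratio of normal tail probabilities appears in the spacing test of \citet{tibshirani2016}. \citet{sood2024} uses such ratios, including independent random thresholds, to simplify finite-sample selective inference. What we add is their use in the limit argument: clearing the denominator before taking the limit, and squeezing the pivot between the two directions of truncation. The following examples isolate these two points.

\subsection{Example 1: A Random Threshold}\label{sec:ex1}
Let $V\sim U(0,1)$ be independent of a random variable $W\in[0,1]$ with $E(W)>0$, and suppose that $V$ is reported when $V<W$. For $0<u\le1$,
\begin{equation}\label{eq:toy}
\pr(V<uW)=u\,E(W).
\end{equation}
The inequality $V<uW$ already implies that $V$ is reported, and for $u=1$ it is the reporting event. Dividing \eqref{eq:toy} by its value at $u=1$ shows that $V/W$ is uniform given reporting. Since \eqref{eq:toy} contains no quotient, it can be used in a limit even when $W$ has an atom at zero.

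\subsection{Example 2: A Random Direction}\label{sec:ex2}
The secondary estimator is truncated from above or from below according to the sign of the estimated covariance. It is tempting to reflect the estimator according to this sign, so that only one direction occurs. This fails when the true covariance is zero. For instance, if $Z_n$ is the standardized secondary estimator, then $n^{-1/2}Z_n$ is a consistent estimate of a zero covariance, and the reflection turns $Z_n$ into $-|Z_n|$, which is not asymptotically normal. We therefore define one pivot for each direction. The two are ordered, and at zero covariance they have the same limit.

\section{Methodology}\label{sec:method}

We use the setting of \citet{pan2025}. The primary and secondary effects $\mu=(\theta_p,\theta_s)^T$ are estimated by $\hat\mu=(\hat\theta_p,\hat\theta_s)^T$ from a sample of size $n$. The limiting covariance matrix of $n^{1/2}(\hat\mu-\mu)$ and its estimator are
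$$
\Sigma=\begin{pmatrix}\sigma_p^2&\sigma_{ps}\\ \sigma_{ps}&\sigma_s^2\end{pmatrix}
\quad\text{and}\quad
\hat\Sigma=\begin{pmatrix}\hat\sigma_p^2&\hat\sigma_{ps}\\ \hat\sigma_{ps}&\hat\sigma_s^2\end{pmatrix}.
$$
For a constant $c_p>0$, the selection event is
$$
S_n=\{\hat\theta_p>c_n\},\qquad c_n=c_p\hat\sigma_pn^{-1/2}.
$$
Write $\hat\beta=\hat\sigma_{ps}/\hat\sigma_s^2$ and $\beta=\sigma_{ps}/\sigma_s^2$. The residual of $\hat\theta_p$ on $\hat\theta_s$ has an observable version and a population version,
$$
T_n=\hat\theta_p-\hat\beta\hat\theta_s
\quad\text{and}\quad
T_n^0=\hat\theta_p-\beta\hat\theta_s .
$$
Let $\delta_n\ge0$ be any sequence tending to zero, and define the truncation bounds by
\begin{equation}\label{eq:bounds}
(a_n(t),b_n(t))=
\begin{cases}
\big((c_n-t)/\hat\beta,\ +\infty\big), & \hat\sigma_{ps}>\delta_n,\\
\big(-\infty,\ (c_n-t)/\hat\beta\big), & \hat\sigma_{ps}<-\delta_n,\\
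(-\infty,+\infty), & |\hat\sigma_{ps}|\le\delta_n.
\end{cases}
\end{equation}
Let $\Phi$ be the standard normal cumulative distribution function (CDF), with $\Phi(-\infty)=0$ and $\Phi(+\infty)=1$, and let $G_{m,\sigma}^{[a,b]}$ be the CDF of $N(m,\sigma^2)$ truncated to $[a,b]$. The pivot is
\begin{equation}\label{eq:pivot}
U_n=G_{\theta_s,\,n^{-1/2}\hat\sigma_s}^{[a_n(T_n),\,b_n(T_n)]}(\hat\theta_s),
\end{equation}
and $U_n^0$ denotes the same expression with $T_n^0$ in place of $T_n$.

Two points of notation need comment. The scale in \eqref{eq:pivot} is the standard error of $\hat\theta_s$; \citet{pan2025} suppress the factor $n^{-1/2}$ in the subscript of $G$. Also, they introduce the residual while $\Sigma$ is known and do not redefine it when $\hat\Sigma$ is substituted. Only $T_n$ can then be computed from the data, so we read their theorem as a statement about $U_n$. The next section settles the reading $U_n^0$ as well.

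\section{Theoretical results}\label{sec:theory}

Let $F_n$ be the CDF of $\hat\mu$, and let $\Phi_{\mu,\Sigma}$ be that of $N(\mu,\Sigma)$. The conditions of \citet{pan2025} are as follows.
\begin{enumerate}
\item[(C1)] There are constants $C^*,\gamma>0$ with $\sup_{x\in\mathbb R^2}|F_n(x)-\Phi_{\mu,n^{-1}\Sigma}(x)|\le C^*n^{-\gamma}$.
\item[(C2)] $\hat\Sigma\to\Sigma$ in probability, and $\sigma_p,\sigma_s>0$.
\item[(C3)] There is a constant $\alpha_p>0$ with $\pr(S_n)\ge\alpha_p$.
\end{enumerate}
Write $\Rightarrow$ for weak convergence. Substituting $x=\mu+n^{-1/2}y$ in (C1) gives
\begin{equation}\label{eq:clt}
n^{1/2}(\hat\mu-\mu)\Rightarrow(\xi_p,\xi_s)^T\sim N(0,\Sigma),
\end{equation}
which is all that we use from (C1). Condition (C3) is needed only for large $n$. It ensures that an event of vanishing probability also has vanishing probability given $S_n$. By (C2), this applies to $\{\hat\sigma_s=0\}$, so we may reset $\hat\sigma_s$ to $1$ on that event and assume $\hat\sigma_s>0$ throughout.

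We first record that the two versions of the residual are not always interchangeable. The main theorem does not depend on this fact. Both proofs are in Section \ref{sec:supp}.

\begin{proposition}\label{prop:fail}
Suppose that $\theta_p=0$ and $\theta_s\ne0$. For any $c_p$, any sequence $\delta_n$ as above and any $\Sigma$ with $\sigma_p,\sigma_s>0$, there are $\hat\mu$ and $\hat\Sigma$ satisfying (C1)--(C3) for which $\pr(U_n^0\in\{0,1\}\mid S_n)\to1$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under (C1)--(C3),
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\pr(U_n\le u\mid\hat\theta_p>c_n)=u\qquad\text{for every }u\in[0,1].
\end{equation}
The same holds for $U_n^0$ whenever $\theta_p\neq0$ or $\theta_s=0$, that is, for all effects not covered by Proposition \ref{prop:fail}. In both statements, (C1) may be weakened to \eqref{eq:clt}.
\end{theorem}

If $H_n$ is the CDF of $T_n$ given $S_n$, the law of total probability expresses the probability in \eqref{eq:main} as
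$$
\int\pr\Big(G_{\theta_s,\,n^{-1/2}\hat\sigma_s}^{[a_n(t),\,b_n(t)]}(\hat\theta_s)\le u\Bigm| S_n,\ T_n=t\Big)\,dH_n(t).
$$
This is the integral form in Theorem 3.1 of \citet{pan2025}, who leave the conditioning on $T_n=t$ implicit and then restate the conclusion as \eqref{eq:main}. The confidence interval obtained by inverting the pivot contains $\theta_s$ exactly when $\alpha/2\le U_n\le1-\alpha/2$, so its conditional coverage tends to $1-\alpha$.

\section{Discussion}\label{sec:discussion}

The short proof gives somewhat more than the original statement. Because \eqref{eq:clt} suffices, a joint central limit theorem takes the place of the Berry--Esseen bounds that \citet{pan2025} derive for mean differences and Cox regression. The choice $\delta_n=0$, which they support by simulation, is covered. The matrix $\Sigma$ may be singular, which includes conditional inference on the primary effect itself.

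The statement for $U_n$ also holds when $\mu$ depends on $n$, provided that \eqref{eq:clt}, (C2) and (C3) hold along the sequence. The proof uses the size of the effects only through the limit of $n^{1/2}\theta_p$ in $[-\infty,+\infty]$, and every subsequence has a further subsequence along which this limit exists. This covers trials designed to have moderate power for the primary outcome.

Like the original theorem, ours concerns a single one-sided selection rule and averages over the residual. We make no claim conditional on its exact value. Rules with several boundaries can truncate on both sides at once, and for these the more general methods reviewed in Section \ref{sec:review} remain appropriate.

\section{Supplementary File}\label{sec:supp}
\section*{S1. Technical proofs}
\subsection*{S1.1. Proposition}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $\hat\mu\sim N(\mu,n^{-1}\Sigma)$ exactly. Put $\epsilon_n=n^{-1/4}+\delta_n$ and
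$$
\hat\sigma_s=\sigma_s,\qquad
\hat\sigma_p=\sigma_p+\epsilon_n/\sigma_s,\qquad
\hat\sigma_{ps}=\sigma_{ps}-\epsilon_n\,\mathrm{sign}(\theta_s).
$$
Then $|\hat\sigma_{ps}|\le\hat\sigma_p\hat\sigma_s$, so $\hat\Sigma$ is a covariance matrix. Conditions (C1) and (C2) are immediate, and (C3) holds because $\pr(S_n)=\Phi(-c_p\hat\sigma_p/\sigma_p)$ and $\hat\sigma_p$ is bounded.

For large $n$ we have $|\hat\sigma_{ps}|>\delta_n$, whether or not $\sigma_{ps}=0$. By \eqref{eq:bounds}, the truncation interval for $U_n^0$ is then $\{x:T_n^0+\hat\beta x>c_n\}$. However,
$$
T_n^0+\hat\beta\hat\theta_s-c_n
=(\hat\theta_p-c_n)+(\hat\beta-\beta)\hat\theta_s
=O_p(n^{-1/2})-\epsilon_n\{|\theta_s|+o_p(1)\}/\sigma_s^2
$$
is negative with probability tending to one. On that event $\hat\theta_s$ lies outside the truncation interval, so $U_n^0\in\{0,1\}$. By (C3), the conditional probability given $S_n$ also tends to one.
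\end{proof}

\subsection*{S1.2. Main theorem}

We use two textbook facts about weak convergence in metric spaces, such as $[-\infty,+\infty]$ \citep[Chapter 18]{vdv1998}. Slutsky's lemma says that $Y_n\Rightarrow Y$ and $A_n\to a$ in probability, with $a$ constant, imply $(Y_n,A_n)\Rightarrow(Y,a)$. The continuous mapping theorem says that $Y_n\Rightarrow Y$ implies $g(Y_n)\Rightarrow g(Y)$ if $g$ is measurable and almost surely continuous at $Y$.

We set $x/0=+\infty$ for $x>0$ and $x/0=-\infty$ for $x\le0$. With this convention, $x/|r|$ is positive exactly when $x$ is, and it is continuous at every $(x,r)\in[-\infty,+\infty]\times\mathbb R$ with $x\ne0$.

\begin{proof}[Proof of Theorem \ref{thm:main} for $U_n$]
\emph{Step 1: standardize.} Let
$$
X_n=n^{1/2}(\hat\theta_p-c_n),\qquad
Z_n=\frac{n^{1/2}(\hat\theta_s-\theta_s)}{\hat\sigma_s},\qquad
r_n=\frac{\hat\sigma_{ps}}{\hat\sigma_s}\,I(|\hat\sigma_{ps}|>\delta_n),
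$$
so that $S_n=\{X_n>0\}$. Put $h=\lim n^{1/2}\theta_p\in[-\infty,+\infty]$. By \eqref{eq:clt}, (C2), $\delta_n\to0$ and Slutsky's lemma,
\begin{equation}\label{eq:limit}
(X_n,Z_n,r_n)\Rightarrow(X,Z,r)=\big(h+\xi_p-c_p\sigma_p,\ \xi_s/\sigma_s,\ \sigma_{ps}/\sigma_s\big).
\end{equation}
Here $Z\sim N(0,1)$, and $X\ne0$ almost surely because $\sigma_p>0$. Moreover, $X-rZ$ is independent of $Z$, since $\xi_p-rZ$ and $Z$ are jointly normal and uncorrelated.

When $r_n\ne0$, the finite truncation bound is $(c_n-T_n)/\hat\beta=\hat\theta_s-n^{-1/2}X_n/\hat\beta$, which standardizes to $Z_n-X_n/r_n$. Hence, on $S_n$, we have $U_n=\overline U_n$ if $r_n\le0$ and $U_n=\underline U_n$ if $r_n\ge0$, where
\begin{equation}\label{eq:ratios}
\overline U_n=\frac{\Phi(Z_n)}{\Phi(Z_n+X_n/|r_n|)},\qquad
\underline U_n=1-\frac{\Phi(-Z_n)}{\Phi(-Z_n+X_n/|r_n|)}.
\end{equation}

\emph{Step 2: clear the denominator.} For $0<u\le1$,
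\begin{equation}\label{eq:key}
S_n\cap\{\overline U_n<u\}=\big\{\Phi(Z_n)-u\,\Phi(Z_n+X_n/|r_n|)<0\big\},
\end{equation}
because the inequality on the right forces $X_n>0$. For $u=1$ this event is $S_n$.

Suppose that $r\le0$. By \eqref{eq:limit} and the continuous mapping theorem, the statistic on the right of \eqref{eq:key} converges weakly to $V-uW$, where
$$
V=\Phi(Z),\qquad W=\Phi(Z+X/|r|)=\Phi\{(X-rZ)/|r|\}.
$$
The variable $V$ is uniform and independent of $W\in[0,1]$. Thus $V-uW$ has no atoms, and
$$
\pr(S_n,\ \overline U_n<u)\to\pr(V<uW)=u\,E(W).
$$
Taking $u=1$ gives $\pr(S_n)\to E(W)$, which is positive by (C3). Dividing shows that $\overline U_n\Rightarrow U(0,1)$ given $S_n$ whenever $r\le0$. Replacing $(Z_n,r_n)$ by $(-Z_n,-r_n)$ shows that $1-\underline U_n$, and therefore $\underline U_n$, has the same conditional limit whenever $r\ge0$.

\emph{Step 3: choose the direction.} If $r\ne0$, then $r_n$ has the sign of $r$ with probability tending to one, also given $S_n$, so \eqref{eq:main} follows from Step 2. If $r=0$, both conclusions of Step 2 apply. The denominators in \eqref{eq:ratios} are at most one, so $\underline U_n\le\Phi(Z_n)\le\overline U_n$ on $S_n$. Hence $\underline U_n\le U_n\le\overline U_n$ on $S_n$, and \eqref{eq:main} follows again.
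\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $U_n^0$]
Using $T_n^0$ in the truncation bound of Step 1 replaces $X_n$ by
$$
X_n^0=X_n+n^{1/2}(\hat\beta-\beta)\hat\theta_s .
$$
If $\theta_s=0$, then $X_n^0-X_n=o_p(1)$. If $\theta_p\ne0$, then $n^{-1/2}X_n^0\to\theta_p$ in probability, so $X_n^0$ and $X_n$ both tend to $h=\pm\infty$. In either case $(X_n,X_n^0,Z_n,r_n)\Rightarrow(X,X,Z,r)$. Since $X\neq0$ almost surely, $S_n^0=\{X_n^0>0\}$ differs from $S_n$ by an event of vanishing probability. The preceding proof therefore applies with $X_n^0$ in place of $X_n$ and gives $\pr(U_n^0\le u\mid S_n^0)\to u$. By (C3), the limit is unchanged when $S_n^0$ is replaced by $S_n$.
\end{proof}

\end{document}
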